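# Memory cannot replace lookahead in quadratic certificates for a switched Markov jump linear system

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider Markov jump linear systems whose transition probability matrix switches without constraint in a finite set. The known exact linear matrix inequality (LMI) tests use quadratic Lyapunov and storage functions that depend on future transition matrices. We determine what such functions certify when they may look $H$ steps ahead and remember the entire past. A Lyapunov function exists if and only if the system is uniformly exponentially mean square stable against an adversary who selects the transition matrices from observations delayed by $H$ steps. Under this stability condition, storage functions certify exactly the gain of an ensemble of randomly recombined copies of the system. For a scalar state, this equals the gain against the adversary. With two states and six modes it can be arbitrarily larger, for every $H$. A maximum of quadratic forms recovers the gain against the adversary. Each characterization comes with an exact hierarchy of finite-dimensional LMIs.

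## I. Introduction

In a switched Markov jump linear system, a random mode selects the system matrices, and an unknown switching sequence selects the transition probabilities of the mode. Lutz and Stilwell [1] characterized uniform mean square stability and contractiveness of such systems by LMIs. Their quadratic Lyapunov and storage functions depend on finitely many *future* values of the switching sequence. The deterministic results of Lee and Dullerud [2], [3], on which theirs are modeled, use *past* values. We ask whether this reversal is necessary, and what can be certified with $H$ steps of lookahead and unlimited memory.

The question matters whenever the switching can react to the system. A jammer who listens to a network, for instance, can adjust the packet loss probabilities to the losses that have already occurred. A certificate that needs the future of the switching sequence need not cover this case.

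For unconstrained switching and nonanticipating disturbances, with $N$ modes and $n$ states, we prove the following.

1. A quadratic Lyapunov function with lookahead $H$ exists exactly when the system is stable against an adversary with observation delay $H$ (Theorem 6). This adversary raises the mean square growth rate by a factor of at most $(Nn)^{1/(H+1)}$. The constant $Nn$ is asymptotically optimal as $N\to\infty$ (Theorem 8, Example 17).
2. For systems that are stable in this sense, quadratic storage functions with lookahead $H$ certify exactly the gain of $n+m$ randomly recombined copies of the system, where $m$ is the number of inputs (Theorem 12).
3. This gain equals the gain against the adversary if $n=1$ (Corollary 14). If $n=2$, their ratio is unbounded for every $H$, even with six modes, four transition matrices, one input and one output (Theorem 15). A maximum of quadratic forms gives an exact test in every dimension (Theorem 13).

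Thus stability and disturbance attenuation, which have parallel theories in [1]–[3], behave differently once the lookahead is limited.

For deterministic switched systems, certificates with both memory and lookahead are studied by Essick, Lee and Dullerud [4] and by Della Rossa and Jungers [5]. Philippe et al. [6] study extremal storage functions. In that setting memory alone already gives exact tests [2], [3]. Debauche, Della Rossa and Jungers [7] show that comparisons between graph-based criteria [8] depend on the class of candidate functions, with applications to positive systems.

For switched transition probabilities, Zacchia Lun, D'Innocenzo and Di Benedetto [9] characterize stability under deterministic polytopic variation by a joint spectral radius. Maxima of Riccati solutions appear in the corresponding regulation problem [10]. Wu, Cubuktepe and Topcu [11] let a policy choose the transition probabilities and search for a stabilizing one. To our knowledge, neither the exact meaning of a fixed lookahead nor the failure of quadratic storage functions in item 3 has been established before.

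Several tools are borrowed. Summing finite-horizon certificates over a sliding window is standard in the deterministic theory (see [2], [8]). Theorem 8 uses a determinant maximization in the spirit of the conic bounds in [12]. Indexing by decision trees, as in Theorem 13, comes from partially observed control [13]. The factorization in Lemma 11 is the mechanism behind the Hughston–Jozsa–Wootters theorem [14], and Theorem 15 was suggested by quantum steering [15]. No quantum theory is used.

### Notation

The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\|w\|_{2,e}^2=\sum_{k\ge0}\mathbf E\|w(k)\|^2$. The symmetric and the positive definite $n\times n$ matrices form the sets $\mathbb S_n$ and $\mathbb S_n^+$. Inequalities between symmetric matrices refer to the semidefinite order. We write $x^\dagger$ for the Moore–Penrose inverse, $e_l$ for a coordinate vector, and $\chi\{\cdot\}$ for an indicator.

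## II. Preliminaries

Let $\mathcal N=\{1,\dots,N\}$ be the set of *modes* and $\mathcal J=\{1,\dots,J\}$ the set of *symbols*. Each symbol $s$ has a stochastic matrix $\Pi(s)=[\pi_{ij}(s)]$. The system is

$$
\begin{bmatrix}x(k+1)\\ z(k)\end{bmatrix}=G(\theta(k))\begin{bmatrix}x(k)\\ w(k)\end{bmatrix},\qquad G(i)=\begin{bmatrix}A(i)&B(i)\\ C(i)&D(i)\end{bmatrix},\tag{1}
$$

with $x(k)\in\mathbb R^n$, $w(k)\in\mathbb R^m$ and deterministic $x(0)$. Put $\Phi(k)=A(\theta(k-1))\cdots A(\theta(0))$ and

$$
\mathcal B_\gamma(i,X,Y)=G^\top(i)\begin{bmatrix}X&0\\0&I\end{bmatrix}G(i)-\begin{bmatrix}Y&0\\0&\gamma^2I\end{bmatrix},\qquad \mathcal B=\mathcal B_1 .
$$

**Definition 1.** Let $H\ge0$ be an integer. A *scenario with delay $H$* consists of a filtration $(\mathfrak F_k)_{k\ge0}$, modes $\theta(k)$ and symbols $\psi(k+1)$, $k\ge0$, such that:

- $\theta(0),\psi(1),\dots,\psi(H)$ are deterministic;
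- $\theta(k)$ and $\psi(k+H+1)$ are $\mathfrak F_k$-measurable;
- $\mathbf P\{\theta(k+1)=j\mid\mathfrak F_k\}=\pi_{\theta(k)j}(\psi(k+1))$.

The scenario has *delay $\infty$* if $\psi$ is deterministic. A *disturbance* is an adapted process $w$ with $\|w\|_{2,e}<\infty$.

**Definition 2.** The *growth rate* $\rho_H$ is the infimum of all $\lambda>0$ for which some $c$ satisfies $\mathbf E[\Phi^\top(k)\Phi(k)]\le c\lambda^kI$ for every $k$ and every scenario with delay $H$. The *gain* $\gamma_H$ is the infimum of all $\gamma>0$ such that $\|z\|_{2,e}\le\gamma\|w\|_{2,e}$ for $x(0)=0$, every such scenario and every disturbance.

Both quantities are nonincreasing in $H$. Delay $0$ allows arbitrary causal feedback from modes and states to the switching. Delay $\infty$ is the setting of [1] with all switching sequences admitted. From now on, $H$ is finite.

A *history of length $k$* is an element

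$$h=(i_0,\dots,i_k;\,s_1,\dots,s_{k+H})\in\mathcal H_k:=\mathcal N^{k+1}\times\mathcal J^{k+H}.$$

Its current mode is $i(h)=i_k$, written $i$ when $h$ is clear. For $t\le k$, its *tail* $h_{[t]}\in\mathcal H_t$ consists of its last $t+1$ modes and last $t+H$ symbols. Appending $s_{k+H+1}=s$ and $i_{k+1}=j$ gives $hsj\in\mathcal H_{k+1}$. For a matrix function $X$ of histories, set

$$
\pi(j|h,s)=\pi_{i_kj}(s_{k+1}),\qquad \tilde X(h,s)=\sum_{j}\pi(j|h,s)X(hsj),
$$

omitting terms of weight zero. A history is *possible* if $\pi_{i_{t-1}i_t}(s_t)>0$ for $1\le t\le k$. The history $h(k)\in\mathcal H_k$ generated by a scenario is almost surely possible, and

$$
\mathbf E[X(h(k+1))\mid\mathfrak F_k]=\tilde X(h(k),\psi(k+H+1)).\tag{2}
$$

**Definition 3.** Let $X$ map the possible histories of all lengths to $\mathbb S_n$. It is a *quadratic Lyapunov function with lookahead $H$* if there are $\eta_1,\eta_2,\nu>0$ such that, for all possible $h$ and all $s$,

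$$\eta_1I\le X(h)\le\eta_2I,\qquad A^\top(i)\tilde X(h,s)A(i)-X(h)\le-\nu I .$$

It is a *quadratic storage function with lookahead $H$ and level $\gamma>0$* if, for all possible $h$ and all $s$,

$$X(h)\ge0,\qquad \mathcal B_\gamma(i,\tilde X(h,s),X(h))\le0 .$$

The infimum of these levels is denoted by $\hat\gamma_H$.

These functions may depend on time and on the whole past, and a storage function need not be bounded. Their finite counterparts have *memory $L$*. For $X:\mathcal H_L\to\mathbb S_n^+$, read $X(hsj)$ as $X((hsj)_{[L]})$ and consider the LMIs

$$A^\top(i)\tilde X(h,s)A(i)-X(h)<0\qquad(h\in\mathcal H_L,\ s\in\mathcal J),\tag{3}$$

$$\mathcal B(i,\tilde X(h,s),X(h))<0\qquad(h\in\mathcal H_L,\ s\in\mathcal J).\tag{4}$$

A solution extends to all histories: prefix $L$ fixed modes and symbols, and take the tail of length $L$. Since the LMIs are strict and finite in number, (3) yields a Lyapunov function and (4) yields a storage function of level less than one. The case $L=0$ gives the LMIs of [1].

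**Proposition 4** (Thms. 10 and 28 of [1], unconstrained case). *One has $\rho_\infty<1$ if and only if (3) is feasible with $L=0$ for some $H$. If every mode has positive probability at all times under every switching sequence, then $\rho_\infty<1$ and $\gamma_\infty<1$ hold together if and only if (4) is feasible with $L=0$ for some $H$.*

Neither this proposition nor its positivity hypothesis is needed below. We will use one identity twice. If $X(h)=\sum_{t=0}^La_tZ(h_{[t]})$ on $\mathcal H_L$, then $(hsj)_{[t+1]}=h_{[t]}sj$ gives

$$
\tilde X(h,s)=a_0\sum_j\pi(j|h,s)Z((hsj)_{[0]})+\sum_{t=0}^{L-1}a_{t+1}\tilde Z(h_{[t]},s).\tag{5}
$$

## III. Certificates with fixed lookahead

### A. Stability

We first build a finite-horizon certificate. It is the product of a scalar computed backward in time and the inverse of a Gramian computed forward in time.

**Lemma 5.** *Suppose $\mathbf E[\Phi^\top(k)\Phi(k)]\le c\lambda^kI$ for all $k$ and all scenarios with delay $H$, and let $T\ge1$ satisfy $nc\lambda^T<1$. Then there are $\kappa\in(0,1)$ and matrices $Z(h)>0$, indexed by the histories of length at most $T$, such that $Z\le\kappa I$ on $\mathcal H_0$, $Z\ge I$ on $\mathcal H_T$, and*

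$$A^\top(i)\tilde Z(h,s)A(i)\le Z(h)$$

*for all $s$ and all $h$ of length less than $T$. Moreover, $Z(h)$ depends only on the modes and the last $H$ symbols of $h$.*

*Proof.* For $\epsilon\ge0$, let $W=I$ on $\mathcal H_0$ and $W(hsj)=A(i)W(h)A^\top(i)+\epsilon I$. Let $\varphi=\operatorname{tr}W$ on $\mathcal H_T$, and for shorter histories put

$$\varphi(h)=\max_s\sum_j\pi(j|h,s)\varphi(hsj).$$

Choosing maximizing symbols defines a scenario with delay $H$ from each element of $\mathcal H_0$. If $\epsilon=0$, the value of $\varphi$ at that element is $\mathbf E\|\Phi(T)\|^2\le nc\lambda^T<1$. By continuity, there are $\epsilon>0$ and $\kappa\in(0,1)$ with $\varphi\le\kappa$ on $\mathcal H_0$.

Set $Z=\varphi W^{-1}$. The bounds on $\mathcal H_0$ and $\mathcal H_T$ are immediate. The matrix $W(hsj)$ does not depend on $(s,j)$, and Schur complements give $A^\top(i)W(hsj)^{-1}A(i)\le W(h)^{-1}$. Together with the definition of $\varphi$, this proves the inequality. The last assertion follows by backward induction, since $W$ depends only on modes. ∎

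**Theorem 6.** *For each $H$, the following are equivalent.*

*(a) $\rho_H<1$.*

*(b) The LMIs (3) are feasible for some $L$.*

*(c) There is a quadratic Lyapunov function with lookahead $H$.*

*In (b), any $L$ with $nc\lambda^{L+1}<1$ suffices, where $c,\lambda$ are as in Definition 2. The solution may be chosen to depend only on the $L+1$ modes and the last $H$ symbols.*

*Proof.* We have seen that (b) implies (c). Assume (c), let $w=0$, and put $v(k)=\mathbf E[x^\top(k)X(h(k))x(k)]$. By (2), $v(k+1)\le(1-\nu/\eta_2)v(k)$ in every scenario with delay $H$, which proves (a).

Assume (a). Apply Lemma 5 with $T=L+1$, let $\alpha=\kappa^{1/T}$, and set $X(h)=\sum_{t=0}^L\alpha^tZ(h_{[t]})$. The first term on the right of (5) is at most $\kappa I\le\alpha^{L+1}\tilde Z(h,s)$. Therefore

$$
A^\top(i)\tilde X(h,s)A(i)\le\sum_{t=0}^L\alpha^{t+1}A^\top(i)\tilde Z(h_{[t]},s)A(i)\le\alpha X(h)<X(h).\qquad∎
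$$

**Remark 7.** For $H=0$, Theorem 6 gives an exact test for stability under arbitrary causal, state-dependent switching. The Lyapunov matrix depends on $\theta(k-L),\dots,\theta(k)$ alone. Past symbols cannot be substituted for past modes (Example 18).

The next theorem bounds the cost of limiting the lookahead.

**Theorem 8.** *If $Nn\,\rho_\infty^{H+1}<1$, then (3) is feasible with $L=0$. For every system,*

$$\rho_\infty\le\rho_H\le(Nn)^{1/(H+1)}\rho_\infty.\tag{6}$$

*Proof.* On $N$-tuples of symmetric matrices, define the order-preserving linear maps

$$(\mathcal T_sY)(i)=A^\top(i)\sum_j\pi_{ij}(s)Y(j)A(i).$$

Then $(\mathcal T_{s_1}\cdots\mathcal T_{s_k}I)(i)=\mathbf E[\Phi^\top(k)\Phi(k)]$ for $\theta(0)=i$ and deterministic symbols $s_1,\dots,s_k$.

Choose $\lambda>\rho_\infty$ with $Nn\lambda^{H+1}<1$. Let $\mathcal K$ be the closed convex hull of all tuples $\lambda^{-k}\mathcal T_{s_1}\cdots\mathcal T_{s_k}I$, $k\ge0$. It is compact, contains $I$, consists of positive semidefinite tuples, and satisfies $\mathcal T_s\mathcal K\subset\lambda\mathcal K$.

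Let $Z$ maximize $\prod_i\det Z(i)$ over $\mathcal K$. Then $Z>0$, and first-order optimality gives $\sum_i\operatorname{tr}(Z(i)^{-1}Y(i))\le Nn$ for all $Y\in\mathcal K$. Hence $Y\le NnZ$, and

$$\mathcal T_{s_1}\cdots\mathcal T_{s_{H+1}}Z\le Nn\lambda^{H+1}Z<Z .$$

For $X(\,\cdot\,;s_1,\dots,s_H)=\sum_{t=0}^H\mathcal T_{s_1}\cdots\mathcal T_{s_t}Z$, the left side of (3) telescopes to $(\mathcal T_{s_1}\cdots\mathcal T_{s_{H+1}}Z-Z)(i)<0$.

Multiplying every $A(i)$ by $\beta$ multiplies every growth rate by $\beta^2$. Thus (6) follows from Theorem 6. ∎

### B. Disturbance attenuation

Theorem 6 suggests that $\hat\gamma_H=\gamma_H$ whenever $\rho_H<1$. This is false. The expectation of a quadratic form sees only second moments, so it cannot detect the following operation.

**Definition 9.** Let $d=n+m$. In a scenario with delay $H$, a *recombination* is an adapted sequence of $d\times d$ matrices $U(k)$ with

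$$\mathbf E[U(k)U^\top(k)\mid\mathfrak F_{k-1},\theta(k)]\le I,$$

where $\mathfrak F_{-1}$ is trivial. The *recombined system* has state $x(k)\in\mathbb R^{n\times d}$, disturbance $w(k)\in\mathbb R^{m\times d}$, and dynamics

$$
\xi(k)=x(k)U(k),\qquad\begin{bmatrix}x(k+1)\\ z(k)\end{bmatrix}=G(\theta(k))\begin{bmatrix}\xi(k)\\ w(k)\end{bmatrix}.\tag{7}
$$

Its gain $\gamma_H^{\rm rec}$ is defined as in Definition 2, uniformly over recombinations.

The columns of $x$ are $d$ copies of (1) driven by the same modes. The matrix $U(k)$ replaces them by linear combinations, and it may be correlated with the new symbol $\psi(k+H+1)$. Taking $U=I$ shows that $\gamma_H\le\gamma_H^{\rm rec}$.

For $X\ge0$, put $v(k)=\mathbf E\operatorname{tr}(x^\top(k)X(h(k))x(k))$. Both $x(k)$ and $h(k)$ are determined by $\mathfrak F_{k-1}$ and $\theta(k)$. Hence Definition 9 and (2) give

$$
\begin{aligned}
v(k)&\ge\mathbf E\operatorname{tr}\big(\xi^\top(k)X(h(k))\xi(k)\big),\\
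v(k+1)&=\mathbf E\operatorname{tr}\big(x^\top(k+1)\tilde X(h(k),\psi(k+H+1))x(k+1)\big).
\end{aligned}\tag{8}
$$

These relations also hold for (1), with $\xi=x$.

**Lemma 10.** *Suppose $\rho_H<1$ and $\gamma_H^{\rm rec}<1$. There are $\nu,c>0$ such that*

$$
\sum_{k=0}^{T-1}\mathbf E\Big[\|z(k)\|^2-\|w(k)\|^2+2\nu\big(\|\xi(k)\|^2+\|w(k)\|^2\big)\Big]\le c\|x(0)\|^2\tag{9}
$$

*for all $T$ and all trajectories of (7) in scenarios with delay $H$. If instead $\rho_H<1$ and $\gamma_H<1$, the same holds for (1), with $\xi=x$.*

*Proof.* Take a Lyapunov function $X$ from Theorem 6. It is bounded and strictly decreasing, so Young's inequality gives $b_1,b_2>0$ such that $x^+=A(i)\xi+B(i)w$ satisfies

$$\operatorname{tr}\big((x^+)^\top\tilde X(h,s)x^+\big)\le\operatorname{tr}\big(\xi^\top X(h)\xi\big)-b_1\|\xi\|^2+b_2\|w\|^2 .$$

Summing with (8) yields $\|\xi\|_{2,e}^2\le b(\|x(0)\|^2+\|w\|_{2,e}^2)$, with $b$ independent of the trajectory.

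Keep $\theta,\psi,U$ fixed and write $z=z_0+z_w$, the sum of the zero-input and zero-state responses. The preceding estimate gives $\|z_0\|_{2,e}^2\le b'\|x(0)\|^2$. By hypothesis, $\|z_w\|_{2,e}\le\gamma\|w\|_{2,e}$ with $\gamma<1$. For $a>0$, the infinite-horizon sum in (9) is therefore at most

$$
\big[(1+a)\gamma^2-1+2\nu(b+1)\big]\|w\|_{2,e}^2+\big[(1+a^{-1})b'+2\nu b\big]\|x(0)\|^2 .
$$

The first bracket is negative for small $a$ and $\nu$. To obtain (9), set $w(k)=0$ for $k\ge T$ and discard the remaining nonnegative terms. ∎

The next lemma shows that recombination is the only obstruction. Its proof realizes every dual solution of the finite-horizon LMIs by trajectories of (7).

**Lemma 11.** *Suppose (9) holds for (7) as in Lemma 10. For every $T\ge1$ there are matrices $Z(h)$, with $Z=0$ on $\mathcal H_T$ and $Z>0$ on shorter histories, such that*

$$
\mathcal B(i,\tilde Z(h,s),Z(h))<-\nu I,\qquad Z(g)<2cI\tag{10}
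$$

*for all $h$ of length less than $T$, all $s$, and all $g\in\mathcal H_0$.*

*Proof.* Positivity follows from the upper left block of (10) by backward induction. It therefore suffices to find a symmetric solution with $Z=0$ on $\mathcal H_T$.

Suppose there is none. Separating an affine subspace from the open cone of negative definite tuples gives $Q(h,s)\ge0$ and $S(g)\ge0$, not all zero, such that

$$
\sum_{h,s}\operatorname{tr}\Big(Q(h,s)\big[\mathcal B(i,\tilde Z(h,s),Z(h))+\nu I\big]\Big)+\sum_{g\in\mathcal H_0}\operatorname{tr}\big(S(g)[Z(g)-2cI]\big)\ge0
$$

for every $Z$. Extend $S$ to longer histories by

$$S(hsj)=\pi(j|h,s)\,[A(i)\ \ B(i)]\,Q(h,s)\,[A(i)\ \ B(i)]^\top .$$

The coefficient of each $Z(h)$ must vanish, and the constant term must be nonnegative. Writing $Q_{11}$ for the upper left $n\times n$ block, we obtain

$$\sum_sQ_{11}(h,s)=S(h),\tag{11}$$

$$\sum_{h,s}\operatorname{tr}\big(Q(h,s)[\mathcal B(i,0,0)+\nu I]\big)\ge2c\sum_{g\in\mathcal H_0}\operatorname{tr}S(g).\tag{12}$$

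Call a history of length less than $T$ a *root* if it lies in $\mathcal H_0$ or has the form $hsj$ with $\pi(j|h,s)=0$. Roots of the second kind have $S=0$. The *tree* of a root consists of the root and the histories of length less than $T$ reached from it by transitions of positive probability. These trees partition the histories of length less than $T$.

Fix a root $g\in\mathcal H_t$. Start a scenario from $g_{[0]}$ and draw each new symbol uniformly, independently of the past. At time $k<T-t$, the drawn symbols and modes extend $g$ to a history $h$ in its tree. The probabilities of these histories satisfy

$$P(g)=1,\qquad P(hsj)=P(h)\pi(j|h,s)/J>0 .$$

We construct a trajectory of (7) whose state at $h$ satisfies $xx^\top=S(h)/P(h)$. Choose $x(0)$ accordingly. Given the state $x$ at $h$ and the new symbol $s$, factor

$$
\frac{J}{P(h)}Q(h,s)=\begin{bmatrix}\xi\\ w\end{bmatrix}\begin{bmatrix}\xi\\ w\end{bmatrix}^\top
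$$

with $d=n+m$ columns. Use this $w$ as the disturbance and put $U=x^\dagger\xi$. By (11), the range of $\xi$ lies in the range of $x$, so $xU=\xi$. Averaging over $s$ and using (11) again gives

$$\frac1J\sum_sUU^\top=x^\dagger xx^\top(x^\dagger)^\top=x^\dagger x\le I .$$

Thus $U$ is an admissible recombination. The next state $x^+=A(i)\xi+B(i)w$ satisfies $x^+(x^+)^\top=S(hsj)/P(hsj)$ whenever $\pi(j|h,s)>0$, which continues the construction. From time $T-t$ on, take $U=I$ and $w=0$.

Apply (9) with horizon $T-t$ to this trajectory, for which $\|x(0)\|^2=\operatorname{tr}S(g)$, and sum over all roots. The result is

$$\sum_{h,s}\operatorname{tr}\big(Q(h,s)[\mathcal B(i,0,0)+2\nu I]\big)\le c\sum_{g\in\mathcal H_0}\operatorname{tr}S(g).$$

Subtracting (12) gives $\nu\sum_{h,s}\operatorname{tr}Q(h,s)+c\sum_{g\in\mathcal H_0}\operatorname{tr}S(g)\le0$. All multipliers therefore vanish, a contradiction. ∎

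**Theorem 12.** *Suppose $\rho_H<1$. The following are equivalent.*

*(a) $\gamma_H^{\rm rec}<1$.*

*(b) The LMIs (4) are feasible for some $L$.*

*(c) $\hat\gamma_H<1$.*

*Consequently, $\hat\gamma_H=\gamma_H^{\rm rec}$.*

*Proof.* We have seen that (b) implies (c). Given a storage function of level $\gamma<1$, apply its inequality to each column of (7) and use (8). This gives

$$v(k+1)+\mathbf E\|z(k)\|^2\le v(k)+\gamma^2\mathbf E\|w(k)\|^2,$$

and summation proves (a).

Assume (a). Take $Z$ from Lemmas 10 and 11 with $T=L+1$, and put $X(h)=T^{-1}\sum_{t=0}^LZ(h_{[t]})>0$. Since $\tilde Z(h,s)=0$ for $h\in\mathcal H_L$, identity (5) gives

$$\tilde X(h,s)\le\frac1T\sum_{t=0}^L\tilde Z(h_{[t]},s)+\frac{2c}TI .$$

The map $\mathcal B(i,\cdot,\cdot)$ is affine, and it is monotone in its first matrix argument. Averaging (10) therefore yields

$$\mathcal B(i,\tilde X(h,s),X(h))\le\Big(-\nu+\frac{2c}T\big\|[A(i)\ \ B(i)]\big\|^2\Big)I .$$

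The constants $\nu,c$ do not depend on $T$, so (b) holds for large $L$. Scaling $C$ and $D$ proves the last assertion. ∎

To certify $\gamma_H$ itself, we allow nonquadratic functions. A *plan of depth $M$* is a map $f$ from the words over $\mathcal N$ of length less than $M$ to $\mathcal J$. It prescribes the symbol chosen after each sequence of further modes. Write $f|_t$ for its restriction to depth $t$. If $f$ has depth $M+1$, then $f_j(u)=f(ju)$ defines a plan of depth $M$ for each $j\in\mathcal N$.

**Theorem 13.** *One has $\rho_H<1$ and $\gamma_H<1$ if and only if, for some $M$, there are matrices $X(g,f)>0$, indexed by $g\in\mathcal H_0$ and the plans of depth $M$, such that*

$$
\mathcal B\Big(i(g),\ \sum_j\pi(j|g,s)X(g_j,f_j),\ X(g,f|_M)\Big)<0\tag{13}
$$

*for all $g\in\mathcal H_0$ and all plans $f$ of depth $M+1$. Here $s=f(\emptyset)$ and $g_j=(gsj)_{[0]}$.*

*Proof.* Suppose (13) holds, with margin $\nu\in(0,1)$, and put $V(g,x)=\max_fx^\top X(g,f)x$. Given $g,s,x,w$, let $x^+$ and $z$ be as in (1). For each $j$, choose a plan $f_j$ attaining $V(g_j,x^+)$. These plans and $s$ form a plan of depth $M+1$, so

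$$
\|z\|^2+\sum_j\pi(j|g,s)V(g_j,x^+)\le V(g,x)+(1-\nu)\|w\|^2-\nu\|x\|^2.\tag{14}
$$

The function $V$ lies between two positive multiples of $\|x\|^2$. Taking expectations in (14) gives $\rho_H<1$ when $w=0$, and summing gives $\gamma_H^2\le1-\nu$.

Conversely, take $\nu,c$ from Lemma 10 for (1). An initial history $g$ and a plan $f$ of depth $t$ define a scenario through $\psi(k+H+1)=f(\theta(1)\cdots\theta(k))$ for $k<t$, with later symbols fixed and the filtration generated by $\theta$. The disturbances on this horizon form a finite-dimensional space. The left side of (9), with $T=t$, is a quadratic form in $(x(0),w)$ that is bounded above in $w$. Its supremum over $w$ is thus a quadratic form $x^\top(0)R_t(g,f)x(0)$. We have $R_0=0$ and $2\nu I\le R_t\le cI$ for $t\ge1$.

For a plan $f$ of depth $t+1$, fix $w(0)$ and optimize separately on each event $\{\theta(1)=j\}$. This gives

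$$\mathcal B\Big(i(g),\ \sum_j\pi(j|g,s)R_t(g_j,f_j),\ R_{t+1}(g,f)\Big)\le-2\nu I.\tag{15}$$

For $M\ge1$, set $X(g,f)=(M+1)^{-1}\sum_{t=0}^MR_t(g,f|_t)>0$. Given $f$ of depth $M+1$, average (15) over $f|_1,\dots,f|_{M+1}$. The middle arguments average to that of (13). The last arguments average to $X(g,f|_M)+R_{M+1}(g,f)/(M+1)$. The left side of (13) is therefore at most $(-2\nu+c/(M+1))I$, which is negative for large $M$. ∎

**Corollary 14.** *Let $n=1$. Then (4) is feasible with $L=0$ if and only if $\rho_H<1$ and $\gamma_H<1$. In particular, $\hat\gamma_H=\gamma_H$ whenever $\rho_H<1$.*

*Proof.* A solution of (4) with $L=0$ solves (13) with $M=0$. Conversely, for $n=1$ the function in (14) has the form $V(g,x)=X(g)x^2$, and (14) implies (4). The last assertion follows by scaling $C$ and $D$, together with $\gamma_H\le\gamma_H^{\rm rec}=\hat\gamma_H$. ∎

For $n=2$, this equality fails by an unbounded factor.

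**Theorem 15.** *For all integers $H\ge0$ and $K\ge2$, there is a single-input, single-output system with $n=2$, $N=6$ and $J=4$ such that (3) is feasible with zero memory and zero lookahead, and*

$$\gamma_\infty\le\gamma_H\le\gamma_0\le6,\qquad\hat\gamma_H\ge\sqrt K .$$

*Proof.* **Construction.** Let $q=(1-1/K)/4$. Let $R$ be a random variable equal to $2^j$ with probability $p_j=(1-q)q^{j-1}$, $j\ge1$. Then $\mathbf ER^2=4(1-q)K\le4K$, and

$$\sigma:=\sum_{j=1}^Kp_j4^j=4(1-q)K\big(1-(1-1/K)^K\big)\ge\tfrac32K .$$

Put $\delta^2=4^{-K}/K$, so that $\delta^2\sigma\le1/K\le\frac12$. Define $\mu,\epsilon\in(0,1)$ by

$$\mu=(1+\delta^2\sigma)^{-1}=(1-\epsilon)^{H+1}.$$

Choose $\alpha\in(0,\pi/2)$ with $\sin^2\alpha=1/K$, and let $u_1=e_1$ and $u_{2,3}=(\cos\alpha,\pm\sin\alpha)^\top$. The system is specified below. All matrices $B,C,D$ not listed are zero.

| Mode | Matrices | Next mode |
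|---|---|---|
| $s=1,2,3$ | $A=e_1u_s^\top$ | $4$ |
| $4$ | $A=\operatorname{diag}(1,0)$, $B=e_2$ | $5$ |
| $5$ | $A=\operatorname{diag}(1,2)$ | $5$ with probability $q$, otherwise $6$ |
| $6$ | $A=\sqrt{1-\epsilon}\,I$, $C=\sqrt\epsilon\,e_1^\top$ | $s$ under symbol $s\le3$; $6$ under symbol $4$ |

In each cycle, the disturbance is loaded into $x_2$ and multiplied by a copy of $R$. The adversary then chooses one of three projections of the state to keep in $x_1$.

**Stability.** Choose $\beta_1>\beta_4>\beta_5>\beta_6>(1-\epsilon)\beta_1>0$ and put $Y=\operatorname{diag}(1,\mathbf ER^2)$. Take $X(s)=\beta_1I$ for $s\le3$, $X(4)=\beta_4I$, $X(5)=\beta_5Y$ and $X(6)=\beta_6I$. In mode 5, inequality (3) follows from $\beta_6<\beta_5$ and the identity $A^\top(5)(qY+(1-q)I)A(5)=Y$. In the other modes it is immediate.

**Upper bound.** Let $F(x)=\max_{s\le3}(u_s^\top x)^2$ and define

$$V(s,x)=(u_s^\top x)^2\ \ (s\le3),\quad V(4,x)=x_1^2,\quad V(5,x)=\mathbf EF(x_1,Rx_2),\quad V(6,x)=F(x).$$

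It suffices to show that, for every mode $i$ and symbol $s$,

$$z^2+\sum_j\pi_{ij}(s)V(j,A(i)x+B(i)w)\le V(i,x)+36w^2 .$$

In modes 1, 2, 3 and 5, the left side equals $V(i,x)$. In mode 6, it is at most $\epsilon x_1^2+(1-\epsilon)F(x)\le F(x)$. In mode 4, it equals $\mathbf EF(x_1,Rw)$. With $b=|x_1|\sin\alpha$, expanding the squares gives

$$F(x_1,y)\le x_1^2+\frac{y^2}K+\max(0,\,2b|y|-b^2)\le x_1^2+\frac{y^2}K+2b|y|\,\chi\{2|y|>b\}.$$

Since $p_j\le4^{1-j}$, we have $\mathbf E[R\,\chi\{R>r\}]\le8/r$ for all $r>0$. Substitute $y=Rw$. The last term vanishes if $bw=0$. Otherwise, taking $r=b/(2|w|)$ bounds its expectation by $32w^2$. Hence $\mathbf EF(x_1,Rw)\le x_1^2+4w^2+32w^2$, and $\gamma_0\le6$.

**Lower bound.** Let $X$ be a quadratic storage function with lookahead $H$ and level $\gamma$. Call a possible history *idle* if its last $H$ symbols all equal 4. Let $a\in[0,\infty)$ be the infimum of the entry $X_{11}(h)$ over idle histories with current mode 4.

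Take an idle history $h'$ with current mode 6. Append a symbol $s\le3$ followed by 4's, and let $w=0$. The system spends $H+1$ steps in mode 6 and one step in mode $s$, and then reaches an idle history in mode 4. From the state $x$, the output energy is $(1-\mu)x_1^2$ and the final state is $\sqrt\mu\,(u_s^\top x)e_1$. Therefore

$$x^\top X(h')x\ge(1-\mu)x_1^2+\mu a\,(u_s^\top x)^2\qquad(s=1,2,3).\tag{16}$$

Let $Q_j=\operatorname{diag}(1,4^j\delta^2)$. For $j\le K$ we have $4^j\delta^2\le\sin^2\alpha$, so

$$Q_j=\sum_{s=1}^3\omega_su_su_s^\top,\qquad\omega_2=\omega_3=\frac{4^j\delta^2}{2\sin^2\alpha},\quad\omega_1=1-2\omega_2\cos^2\alpha\ge0.\tag{17}$$

Evaluate (16) at $x=u_s$ and sum with the weights $\omega_s$, whose total is $\operatorname{tr}Q_j$. For $j>K$, use $Q_j\ge e_1e_1^\top$ and (16) with $s=1$ instead. In both cases,

$$\operatorname{tr}(X(h')Q_j)\ge1-\mu+\mu a\big(1+4^j\delta^2\chi\{j\le K\}\big).\tag{18}$$

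Now take an idle history $h$ with current mode 4, and append only 4's. Let $h_0$ be its successor, in mode 5. For $j\ge1$, let $h_j$ be the idle history that enters mode 6 after $j$ steps in mode 5. Adding the storage inequalities at $h$ for $(x,w)=(e_1,0)$ and $(x,w)=(0,\delta)$ gives

$$X_{11}(h)+\gamma^2\delta^2\ge\operatorname{tr}(X(h_0)Q_0).$$

Iterate the storage inequality in mode 5, discard the nonnegative remainder, and apply (18):

$$\operatorname{tr}(X(h_0)Q_0)\ge\sum_{j\ge1}p_j\operatorname{tr}(X(h_j)Q_j)\ge1-\mu+\mu a(1+\delta^2\sigma)=1-\mu+a .$$

Taking the infimum over $h$ cancels $a$. We conclude that

$$\gamma^2\ge\frac{1-\mu}{\delta^2}=\frac{\sigma}{1+\delta^2\sigma}\ge K.\qquad∎$$

**Remark 16.** The gap comes from (17). An ordinary disturbance fixes the ratio $w/x_1$ before $R$ is known, and that ratio suits only a few scales of $R$. Recombination decomposes the second moment after $R$ is known, so it profits from all $K$ scales. It cannot cause instability, because the Lyapunov function of Theorem 6 also decreases along (7) when $w=0$.

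## IV. Examples

**Example 17** (sharpness of Theorem 8). Fix $n,K\ge1$ and take $N=K+2n+1$ modes:

- holding modes $a=1,\dots,K$, with $A=I$;
- reading modes $l=1,\dots,n$, with $A=e_1e_l^\top$;
- writing modes $l=1,\dots,n$, with $A=\sqrt{Kn}\,e_le_1^\top$;
- one absorbing mode, with $A=0$.

The symbols are *wait* and the pairs $(a,l)$. Waiting preserves a holding mode. The symbol $(a,l)$ sends holding mode $a$ to reading mode $l$, and sends the other holding modes to the absorbing mode. Under every symbol, a reading mode is followed by a uniformly chosen writing mode, and a writing mode by a uniformly chosen holding mode.

If $\psi$ is deterministic, all unabsorbed trajectories read at the same deterministic times. Let $k$ be such a time and put $\mu=\mathbf E\|x(k+1)\|^2$. Then

$$\mathbf E\big[x_l(k+2)^2\chi\{\theta(k+2)=a\}\big]=\mu$$

for every pair $(a,l)$, so the next reading reproduces $\mu$. Between readings, $\mathbf E\|x\|^2\le Kn\mu$. Up to the first reading, $\|x\|^2\le Kn\|x(0)\|^2$. Since waiting forever preserves the state, $\rho_\infty=1$.

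With delay $H$, the adversary can choose the correct pair upon entering a holding mode and choose *wait* at all other times. Each cycle then lasts $H+3$ steps and multiplies $\|x\|^2$ by $Kn$. Hence

$$\rho_H\ge\big((N-2n-1)n\big)^{1/(H+3)}\rho_\infty .$$

Taking $K$ and then $H$ large shows that, for any fixed $n$ and $\kappa<1$, the constant $Nn$ in (6) cannot be replaced by $\kappa Nn$.

For $n=1$ and $K=2$, multiply every $A(i)$ by $2^{-1/(2H+6)}$. The resulting scalar five-mode system has $\rho_\infty<1\le\rho_H$. It is stable in the sense of [1], but it has no quadratic Lyapunov function with lookahead $H$, whatever the memory.

**Example 18** (past modes are needed). Choose $\beta\in(0,1)$ with $2\beta^{2H+2}>1$, and let $y_{1,2}=(1,\pm1)^\top$. Take a mode $0$ with $A=\beta I$ and four modes $(s,l)\in\{1,2\}^2$ with $A=e_ly_s^\top$. In mode 0, the symbol *wait* preserves the mode, and the symbol $s\in\{1,2\}$ leads to $(s,1)$ or $(s,2)$ with equal probability. Every other mode returns to 0. The quantity $|x_1|+|x_2|$ never increases, and it shrinks by the factor $\beta$ at least every second step. Thus $\rho_0<1$.

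Suppose a quadratic Lyapunov function with lookahead $H$ depends only on the current mode and on $\psi(1),\dots,\psi(k+H)$. Let $\tau>0$ be the infimum of $\operatorname{tr}X(h)$ over possible histories in mode 0 whose last $H$ symbols are *wait*. From such a history, append $s$ and then wait. On the return to mode 0 the Lyapunov matrix does not depend on $l$, so

$$X(h)\ge\tfrac12\beta^{2H+2}\tau\,y_sy_s^\top\qquad(s=1,2).$$

Computing the trace in the orthonormal basis $y_1/\sqrt2,\ y_2/\sqrt2$ gives $\tau\ge2\beta^{2H+2}\tau$, a contradiction.

## V. Conclusion

Under unconstrained switching, the dependence on the future in [1] cannot be traded for memory. Quadratic Lyapunov functions with lookahead $H$ characterize stability against an adversary with delay $H$. For systems with this stability property, quadratic storage functions characterize the gain under recombination. That gain can exceed the gain against a fully informed adversary by any factor while all dimensions stay fixed. Maxima of quadratic forms remove this conservatism, although for $N,J\ge2$ the number of plans in Theorem 13 is doubly exponential in their depth. Constrained switching sets are not treated here.
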